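# The Coupling Tolerance of Scenario-Game ADMM: Order-Sharp Thresholds for Games with Moving Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-Game ADMM solves a sampled stochastic game by solving one small game per scenario and enforcing consensus. Its convergence theorem allows each player to have its own coupled constraint. We show that the theorem fails in this generality, and we determine how weak the coupling must be in a basic class of games. In this class, decisions are scalar, costs are separable quadratics with a common curvature (possibly zero), and each decision is bounded below by a convex $\gamma$-Lipschitz function of the others. For $\gamma<1$, the game and all of its subproblems have unique equilibria. Nevertheless, with $S$ scenarios and fixed curvature and penalty, the threshold on $\gamma$ for convergence throughout the class is $\Theta(S^{-1/2})$. With positive curvature and the best penalty, it lies between $1/(2\ln S+4)$ and $1/(\ln S-2)$ for $S\ge8$. Hence no constant penalty, however it is tuned to $S$, tolerates a fixed amount of coupling as the sample grows.

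## I. Introduction

Scenario methods replace an uncertain constraint by its values on finitely many samples [2], [3]. Their feasibility guarantees improve with the sample size, so a solver must remain reliable when the sample is large. In a game, the solver faces a further difficulty: each player's feasible set can move with the decisions of the others, in a different way for each player.

Li et al. [1] address both issues with Scenario-Game ADMM (SG-ADMM). Each iteration computes an equilibrium for every scenario in parallel, averages the results, and updates multipliers. Their Theorem 1 asserts convergence for monotone games with convex constraints, with no restriction on the penalty, the sample size, or the coupling.

The proof treats the players' stacked partial normal cones as a monotone operator. This step can be justified when the constraints are private, or when they are shared and the subproblems return variational equilibria. It fails for player-specific coupled constraints. One would expect a weak-coupling hypothesis to repair the theorem, as it does for projection methods [6]. We show that any such repair must weaken the coupling as the number of scenarios grows.

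We obtain three results for the class of scalar games in Section IV. (1) In a two-player game with coupling $\gamma$ and a fixed penalty, order $\gamma^{-2}$ random scenarios make SG-ADMM fail from almost every initialization, with high probability. (2) For every penalty, coupling above $1/(\ln S-2)$ permits a game on which SG-ADMM cycles. (3) Both orders are sharp. We prove global convergence for coupling below a constant times $S^{-1/2}$ at every penalty, and below $1/(2\ln S+4)$ at one particular penalty when costs are strongly convex.

## II. Related Work

### A. Games with Moving Constraints

Games with player-specific constraints lead to quasi-variational inequalities [4]. Projection methods converge under strong monotonicity when the feasible set moves slowly enough [6]. Our games have the form familiar from power control, where each user chooses the least power that overcomes the interference of the others [5]. Feasibility guarantees for sampled quasi-variational inequalities appear in [3].

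### B. ADMM and Scenario Decomposition

SG-ADMM is a form of progressive hedging [7]. In the monotone case, convergence follows from firm nonexpansiveness [8], [9], and Lemma 2 below is the usual identity behind that argument. Rockafellar [10] and Evens, Latafat and Patrinos [11] treat certain nonmonotone problems by relaxing the updates. Our lower bounds concern the unrelaxed iteration of [1].

The closest negative result we know is that of Börgens and Kanzow [12], who show that ADMM split over *players* need not converge for two players. Splitting over scenarios solves the interaction between players exactly at each step, and the failures we find are caused by the number of scenarios. A recent consensus method for contingency games [13] appeals to local convergence theory. We know of no earlier matching bounds on the admissible coupling as a function of the sample size.

### C. Robustness of Primal-Dual Methods

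Disturbances in saddle-point dynamics are studied in [14], [15]. We estimate a disturbance gain and then apply the small-gain principle [16]. Turning a worst-case disturbance into destabilizing feedback is the idea behind converse small-gain theorems [17]. Here the feedback must be realized by static convex constraints. The harmonic sum in our bounds arises much as it does in the cup game of Dietz and Sleator [18].

## III. Preliminaries

Given scenarios $\theta^1,\dots,\theta^S$, player $i\in[N]$ minimizes $\frac1S\sum_j f_i(\mathbf x;\theta^j)$ over $x_i$, subject to its own constraint in every scenario. A *generalized Nash equilibrium* (GNE) is a point at which all players solve their problems simultaneously.

SG-ADMM [1] fixes a penalty $\rho>0$ and repeats three steps.

1. For each $j$, compute a GNE $\mathbf w^j(k)$ of the game in which player $i$ obeys its scenario-$j$ constraint and minimizes
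$$\tfrac1S f_i(\mathbf w^j;\theta^j)+\lambda_i^j(k)\,(w_i^j-x_i(k))+\tfrac\rho2\,(w_i^j-x_i(k))^2 .$$
2. Set $x_i(k+1)=\frac1S\sum_j\big(w_i^j(k)+\lambda_i^j(k)/\rho\big)$.
3. Set $\lambda_i^j(k+1)=\lambda_i^j(k)+\rho\,\big(w_i^j(k)-x_i(k+1)\big)$.

After one iteration $\sum_j\lambda_i^j=0$, so we consider initializations with this property. We say that the algorithm *converges* if all copies $\mathbf w^j(k)$ tend to a common GNE of the scenario game. We write $H_n=\sum_{l=1}^n1/l$, with $H_0=0$.

## IV. Coupling Tolerance Problem

**Assumption 1.** Decisions are scalar, and
$$f_i(\mathbf x;\theta)=\tfrac m2x_i^2+\alpha_i(\theta)\,x_i ,$$
where $m\ge0$, and $\alpha_i>0$ if $m=0$. Player $i$'s constraint is
$$x_i\ge c_i(\mathbf x_{-i};\theta).$$
Each $c_i(\cdot\,;\theta)$ is either identically $-\infty$, meaning no constraint, or convex and $\gamma$-Lipschitz in the maximum norm, with $\gamma<1$. Every player is constrained in at least one sampled scenario. We call $\gamma$ the *coupling*.

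The best-response map of such a game is a $\gamma$-contraction, whatever $S$ is. The scenario game therefore has a unique GNE $\mathbf x^*$. The same argument shows that Step 1 has a unique solution.

These games meet the structural hypotheses of [1]. The constraints are jointly convex, and a large multiple of $(1,\dots,1)$ is a Slater point. The pseudogradient is $m\mathbf x$ plus a constant, so for $m>0$ the stronger Assumption 2 of [1] also holds. The bound on costs assumed in [1] plays no part in its convergence proof. It can be met in Theorems 1(2) and 2 below by adding a large box constraint, which leaves their bounded orbits unchanged.

**Definition 1.** The *coupling tolerance* $\gamma^*(S,m,\rho)$ is the supremum of those $\gamma<1$ for which SG-ADMM converges from every initialization on every $S$-scenario game satisfying Assumption 1, with any number of players.

**Running Example.** Two players have costs $\frac m2(x_i+2)^2$ with $m>0$. A scenario consists of a uniform label in $\{1,2\}$ and an independent uniform $\xi\in[0,1]$. Only the labeled player is constrained:
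$$\text{player 1: } x_1\ge\xi+\gamma x_2,\qquad\quad \text{player 2: } x_2\ge\xi-\gamma x_1 .$$

Our analysis considers one player at a time. For vectors in $\mathbb R^S$, a bar denotes the mean, and scalars are identified with constant vectors. Put
$$h=\frac{\rho S}{m+\rho S},\qquad \beta=1-h .$$

**Lemma 1.** Under Assumption 1, fix a player $i$ and define
$$v_j=h\Big(x_i-\frac{\lambda_i^j}{\rho}-\frac{\alpha_i(\theta^j)}{\rho S}\Big),\qquad a=\frac{\frac1S\sum_j\alpha_i(\theta^j)}{m+\rho S}.$$
With $x=x_i$, $w_j=w_i^j$ and thresholds $c_j=c_i(\mathbf w^j_{-i};\theta^j)$, one iteration reads
$$w=\max\{c,v\},\qquad x^+=\bar w,\qquad v^+=v+h(2x^+-x-w),\qquad \bar v=hx-a. \tag{1}$$
The state $v$ determines $(x,\lambda)$ by an affine bijection.

*Proof.* The number $v_j$ is the unconstrained minimizer in Step 1. The rest follows from Steps 2 and 3 and $\sum_j\lambda_i^j=0$. ∎

## V. Divergence of Scenario-Game ADMM

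### A. Fixed Penalty

When few scenarios bind, recursion (1) oscillates with frequency of order $S^{-1/2}$ and damping of order $(1+m/\rho)/S$. Coupling can convert a fraction of order $\gamma$ of this frequency into growth. The next theorem makes this precise.

**Theorem 1.**

1. Consider the running example with $0<\gamma<1$ and $S\ge2(1+m/\rho)^2/\gamma^2$. With probability at least $1-2^{1-S}$ over the scenarios, SG-ADMM fails to converge from Lebesgue-almost every initialization.
2. For all $S$, $m\ge0$ and $\rho>0$,
$$\gamma^*(S,m,\rho)\le\sqrt{8(1+m/\rho)/S}.$$

*Proof.* See the Appendix.

The experiments of [1] use $\rho=5$ and up to $S=1000$. With these values and $m=1$, part 1 applies at $\gamma=0.06$. Best-response iteration on the same game gains more than one decimal digit per step.

### B. Arbitrary Penalty

Theorem 1 leaves open the possibility that a smaller penalty restores convergence for a fixed $\gamma$. A second mechanism rules this out.

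**Theorem 2.** Let $S\ge8$, $m\ge0$, $\rho>0$ and $1/(\ln S-2)<\gamma<1$. There is a game satisfying Assumption 1, with polyhedral constraints, on which SG-ADMM has a nonconstant periodic orbit. Along this orbit, the residual $\sum_j\|\mathbf w^j(k)-\mathbf x(k)\|^2$ used in the stopping test of [1] is bounded away from zero.

*Proof.* See the Appendix.

The construction raises one threshold at a time by one unit, which moves multiplier mass onto increasingly slack scenarios. The consensus follows the mean of the active thresholds, and so it sinks by about $\ln S$ units. Time-shifted copies of such players then generate each other's perturbations. The number of players is finite but very large, and we do not claim that the orbit is attracting.

## VI. Convergence of Scenario-Game ADMM

We first bound the response of recursion (1) to arbitrary bounded changes in its thresholds. No assumption is made on the gaps between thresholds or on the uniqueness of multipliers.

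**Proposition 1.** Fix $h\in(0,1]$, $a\in\mathbb R$ (with $a>0$ if $h=1$), an initial state, and $c^\circ\in[-\infty,\infty)^S$ with at least one finite entry. Let $x^*=\max\{\max_jc_j^\circ,\,-a/\beta\}$, omitting the second term if $\beta=0$. Run (1) with thresholds $c(k)$ obtained by perturbing each entry of $c^\circ$ by at most $\eta>0$. Then
$$\limsup_k\|w(k)-x^*\|_\infty\le G\eta,\qquad \sup_k\|w(k)-x^*\|_\infty\le G\eta+C_0 ,$$
where $C_0$ depends on neither $\eta$ nor the perturbations. One may take $G=C\sqrt S$ with an absolute constant $C\ge1$. If $h=\frac12$, one may take $G=2H_S+2$.

*Proof.* See the Appendix.

**Theorem 3.** Under Assumption 1, SG-ADMM converges from every initialization in each of the following cases:

1. $\gamma<1/(C\sqrt S)$, with any $\rho>0$;
2. $\gamma<1/(2H_S+2)$, with $m>0$ and $\rho=m/S$.

*Proof.* See the Appendix.

Combining the three theorems with $H_S\le\ln S+1$ gives the thresholds.

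**Corollary 1.** For fixed $m\ge0$ and $\rho>0$, we have $\gamma^*(S,m,\rho)=\Theta(S^{-1/2})$. For $m=0$ this holds uniformly in $\rho$. For $m>0$ and $S\ge8$,
$$\frac1{2\ln S+4}\ \le\ \sup_{\rho>0}\gamma^*(S,m,\rho)\ \le\ \frac1{\ln S-2}.$$

Redundant scenarios alone can therefore destroy convergence. Take the running example with $0<\gamma<1/(C\sqrt2)$ and a large sample. SG-ADMM converges on the two binding scenarios. Adding the slack scenarios leaves the equilibrium unchanged, yet the algorithm then fails from almost every initialization.

## VII. Conclusion and Future Work

For scalar games with moving lower bounds, SG-ADMM tolerates coupling of order $S^{-1/2}$ at a fixed penalty. With strongly convex costs and the best penalty, it tolerates order $1/\log S$. The negative results extend to every class containing these games, while the positive results are proved only under Assumption 1. The exact tolerance at intermediate penalties remains open, as does the tolerance of relaxed, restarted and adaptive variants.

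## Appendix

On $\mathbb R^S$ we use the inner product $\langle u,v\rangle=\frac1S\sum_ju_jv_j$ and its norm. Write $q=w-v$, so that $q=(c-v)_+$ in (1). Scenario $j$ is *active* if $w_j=c_j$. Let $\mathcal T_c$ denote the map $v\mapsto v^+$. Other auxiliary symbols are local to each proof.

**Lemma 2.** Let two pairs $(v,w)$ satisfy the last three equations of (1), and let $\delta$ denote their difference. Then
$$\|\delta v^+\|^2=\|\delta v\|^2-h^2\|\delta w-\delta x\|^2-2h\beta\|\delta w\|^2+2h\langle\delta w,\delta q\rangle. \tag{2}$$
Moreover, $\|v^+-v\|=h\|w-x\|$. If $c$ and $c'$ have the same infinite entries, then
$$\|\mathcal T_cv-\mathcal T_{c'}v'\|\le\|v-v'\|+\|c-c'\|_\infty , \tag{3}$$
where the last norm is taken over the finite entries.

*Proof.* The vector $\delta v^+$ has mean $h\,\delta\bar w$ and the same centered part as $\delta v-h\,\delta w$. Expanding the two parts and using $\delta\bar v=h\,\delta x$ gives (2).

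For fixed $c$, $w_j$ is nondecreasing in $v_j$ and $q_j$ is nonincreasing. Thus $\langle\delta w,\delta q\rangle\le0$, and $\mathcal T_c$ is nonexpansive. The remaining claims hold because $w\mapsto2\bar w-w$ is an isometry. ∎

We also use a second set of coordinates. Choose any $y(0)$, let $y^+=\beta y+h(2x^+-x)$, and put $s=y-v$. Substitution in (1) gives
$$w=\max\{c,\,y-s\},\qquad s^+=s+h(w-y)\ge\beta s,\qquad y^+=hy+2\bar s^+-\bar s-a. \tag{4}$$

### A. Proof of Theorem 1

*Linearization.* Take the constraints of the running example. Suppose that each player has exactly $K$ binding scenarios, that all others are slack, and that $\beta x_i^*+a>0$. There is then a fixed point $v^*$, with entries $x_i^*-S(\beta x_i^*+a)/K$ in player $i$'s binding scenarios and $x_i^*$ elsewhere.

Collect the two players' scenario-$j$ coordinates in $\mathbb R^2$. Near $v^*$ we have $\delta w_j=J_j\,\delta v_j$, where $J_j$ is one of the idempotent matrices
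$$I,\qquad\begin{pmatrix}0&\gamma\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\-\gamma&0\end{pmatrix}.$$
Put $\kappa=K/S$, $p=\kappa(1+\mathrm i\gamma)$ and $X=(1,-\mathrm i)$. The mean $\bar J$ satisfies $\bar JX=(1-p)X$. Let $z$ be a root of
$$(z-1)(z-h)+hp\,(2z-1)=0 \tag{5}$$
with $|z|\ge1$, if one exists. Then $z\notin\{1,\beta\}$, and we may define
$$V_j=h(2z-1)\Big[\frac{J_jX}{z-\beta}+\frac{(I-J_j)X}{z-1}\Big].$$
By (5), $V_j$ has mean $hX$ and $J_jV_j$ has mean $zX$. Also $(z-1)V_j=h\big((2z-1)X-J_jV_j\big)$. Hence $\delta v_j(k)=z^kV_j$ solves the linearized recursion, with $\delta x(k)=z^kX$.

*Location of the roots.* The roots $z_1,z_2$ of $z^2+b_1z+b_0$ satisfy the Schur–Cohn identity, in which bars denote conjugation:
$$\Phi:=(1-|b_0|^2)^2-|b_1-b_0\overline{b_1}|^2=(1-|z_1|^2)(1-|z_2|^2)\,|1-z_1\overline{z_2}|^2 .$$
For (5), put $A=1-h^2|1-p|^2$ and $B=h\beta\kappa+h^2|p|^2>0$. Direct computation gives $b_1-b_0\overline{b_1}=B-A+\mathrm i\,h(1+h)\kappa\gamma$, so
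$$\Phi=B(2A-B)-h^2(1+h)^2\kappa^2\gamma^2 .$$
Since $\kappa\le\frac12$, we have $|z_1z_2|=h|1-p|<1$. The largest root modulus is therefore below, equal to, or above one according as $\Phi$ is positive, zero, or negative.

At $\gamma=0$ we have $A\ge\beta+h\kappa\ge B$, so $\Phi>0$. In general, $A\le(1+h)(\beta+h\kappa)$ and $B\le2h\kappa(\beta+h\kappa)$. Using $\beta/h=m/(\rho S)$ and $2h\le1+h$, we obtain
$$\gamma^2KS\ge2(K+m/\rho)^2\quad\Longrightarrow\quad\Phi<0. \tag{6}$$

*Part 2.* Assume that the claimed bound $\gamma_0$ is below one, and let $K=\lfloor m/\rho\rfloor+1$, so that $8K<S$. Give each player $K$ scenarios with $\xi=0$, leave the remaining scenarios unconstrained, and take $\alpha_i=1$. Then $\mathbf x^*=0$ and $a>0$.

By (6) and continuity, $\Phi=0$ for some $\gamma\le\gamma_0$. A small multiple of $\operatorname{Re}(z^kV_j)$ with $|z|=1$ stays in the linear region. It gives an orbit on which $\mathbf x(k)$ keeps a constant positive Euclidean distance from $\mathbf x^*$.

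*Part 1.* With probability $1-2^{1-S}$, both labels occur and each has a unique largest $\xi$. The two corresponding constraint lines meet at a point of Euclidean norm at most $\sqrt2$. This point is $\mathbf x^*$, and $\beta x_i^*+a=\beta(x_i^*+2)>0$. By (6) with $K=1$, the linearization has an eigenvalue outside the unit circle.

Suppose the algorithm converges. Each nonbinding coordinate eventually has $v=w$, and each player's remaining coordinate is determined by $\bar v=hx-a$. Hence $v\to v^*$. The trajectory must then enter the stable affine subspace through $v^*$, which is a null set.

The iteration has finitely many affine pieces, so it suffices to show that each is injective. On any piece, let $p_1,p_2<1$ be the fractions of scenarios active for the two players. Then
$$\det\bar J=(1-p_1)(1-p_2)+\gamma^2p_1p_2>0.$$
If $\delta v^+=0$, then $\delta\bar w=0$ and $(I-hJ_j)\,\delta v_j=\delta\bar v$ for every $j$. Multiplying by $J_j$ gives $\beta\,\delta w_j=J_j\,\delta\bar v$. Averaging yields $\delta\bar v=0$. Since $\beta>0$, it follows that $\delta w=0$ and $\delta v=0$. ∎

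### B. Proof of Theorem 2

Let $K=\lfloor S/2\rfloor$. Then $H_{K-1}-1\ge\ln K-1\ge\ln S-2>1/\gamma$. Fix positive $L<H_{K-1}-1$ and $\gamma'<\gamma$ with $\gamma'L>1$. In this subsection, implied constants may depend on $S$, $h$ and $L$.

A *stage* is recursion (1) with $a>0$ and $c(k)=c^\circ+e(k)$, subject to the following conditions:

- At most $K$ entries of $c^\circ$ are finite, and $c_1^\circ=0>c_j^\circ$ for $j\ge2$.
- The input $e(k)$, $k\in\mathbb Z$, is nonzero for only finitely many $k$, all nonnegative.
- For $k\le0$ the state is $v^*=(-Sa,0,\dots,0)$.

The *output* $y(k)$ is the common value of $v_j=w_j$ in the unconstrained scenarios. It obeys (4), with $s_j=0$ in those scenarios.

The point $v^*$ is the only fixed point of $\mathcal T=\mathcal T_{c^\circ}$. Indeed, a fixed point has $w=x\ge0$ and $\bar q=\beta x+a>0$, which forces $x=0$ and $q_j=0$ for $j\ge2$. By (2), the ratio $\|\mathcal Tv-v^*\|/\|v-v^*\|$ is below one for $v\ne v^*$. It is continuous, and near $v^*$ it is constant along rays. Hence, once the input ends, the state returns to $v^*$ exponentially fast, uniformly on bounded sets.

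An *$(A,T)$-input* has entries in $[0,A]$ that change by at most $A/T$ per step. An output is an *$(A,T)$-clock* if some $\ell:\mathbb Z\to\mathbb R$ with $\sum_r|\ell(r)|\le1$ satisfies
$$\sum_r\ell(r)\big(y(r)-y(r+n)\big)\ge A\min\{1,|n|/T\}\qquad\text{for all }n\in\mathbb Z. \tag{7}$$
Here $T$ is a positive integer. The next lemma gains amplitude at the cost of time resolution, and the one after it recovers the resolution.

**Lemma 3.** For every $T$ there are $T'$ and a stage with a $(1,T)$-input whose output is an $(L,T')$-clock.

*Proof.* Put $y_j=1/j-\vartheta(H_j-1)$, where $\vartheta\in(0,1)$ is so close to one that $y_K<-L$. Let $c_j^\circ=-\vartheta H_{j-1}$ for $j\le K$. Run phases $j=2,\dots,K$ of lengths $\tau B^{K-j}$, with integers $B,\tau$ chosen below. In phase $j$, set $e_j=1$ and all other inputs to zero. The first $j$ thresholds then have mean $y_j$, and the others lie below $y_j$.

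Define a reference path as follows. In phase $j$, let $y=y_j$, $\bar s=\beta y_j+a$, and $s_i=0$ for $i>j$. For $i\le j$, let $s_i$ change by $h(c_i-y_j)$ per step. At the start of each phase, reset $y$ and adjust $s_1$ to restore the required mean. Each reset is a jump of size $O(1)$.

Within phase $j$, this path solves (4) provided $s_i\ge y_j-c_i$ for all $i\le j$. The condition holds for $i=j$, because $s_j$ starts at zero and
$$c_j-y_j=(1-\vartheta)(1-1/j)>0.$$
Losses per step are $O(1)$. We can therefore choose $B$ so that each $s_j$ gains in its own phase at least twice what it loses in all later phases. The condition then holds for $2\le i<j$ when $\tau$ is large. We choose $a$ last, so large that scenario 1 stays active on this path and on the true trajectory.

Now replace the input by its moving average over the last $T$ steps. This gives a $(1,T)$-input and alters only $O(T)$ steps. By (3), the true trajectory stays within $O(T)$ of the reference path through the last phase, uniformly in $\tau$ and $a$. On both paths, $s_1^+-s_1=-hy$ within a phase. The true output thus has mean $y_K+O(T/\tau)$ over the last phase. For large $\tau$, its minimum $y(k_0)$ is below $-L$.

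The output is summable. Choose $\epsilon>0$ with $(1-\epsilon)|y(k_0)|>L$, and let $\ell=-(1-\epsilon)\mathbf 1_{\{k_0\}}+\epsilon y/\|y\|_1$. The left side of (7) equals
$$(1-\epsilon)\big(y(k_0+n)-y(k_0)\big)+\frac{\epsilon\,\|y-y(\cdot+n)\|_2^2}{2\|y\|_1}.$$
This is positive for $n\ne0$ and exceeds $L$ for large $|n|$. Hence (7) holds with $A=L$ and a sufficiently large $T'$. ∎

**Lemma 4.** There is $A_0>0$ such that, for every $T$, some stage with a $(1,T)$-input has an $(A_0,1)$-clock as its output.

*Proof.* Fix a small $\epsilon>0$. We may enlarge $T$, so assume that $T$ is even and much larger than $1/\epsilon$. Constrain only two scenarios, with $c_1^\circ=0$ and $c_2^\circ=-\frac12$. Raise $c_2$ linearly to $\frac12$ in $T$ steps, hold it for $\tau$ steps, and lower it back in $T$ steps. Again $a$ is chosen last, so large that scenario 1 is always active.

The state remains $v^*$ until $c_2$ reaches zero. At that time, start a reference trajectory from $y=0$, $s_1=Sa-\epsilon$, $s_2=\epsilon$, with all other $s_j=0$. By (3), it stays within $O(\epsilon)$ of the true trajectory.

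While both scenarios are active on the reference trajectory, $(y,\bar s)$ obeys
$$\bar s^+=\bar s+\tfrac{2h}S\big(\tfrac{c_2}2-y\big),\qquad y^+=hy+2\bar s^+-\bar s-a .$$
The characteristic equation is (5) with $p=2/S$, which we showed to be stable. The system starts at equilibrium, and its input changes by $O(1/T)$ per step. Therefore $y=c_2/2+O(1/T)$ and $\bar s=a+\beta c_2/2+O(1/T)$. Since $s_2-s_1$ increases by $hc_2$ per step,
$$s_2(k)=\epsilon+\tfrac{S\beta}4c_2(k)+\tfrac h2\sum_{l<k}c_2(l)+O(1/T),$$
where the sum starts with the reference trajectory.

Scenario 2 is active when $s_2\ge y-c_2$. By induction, this holds while $c_2\ge0$, and it continues to hold while $s_2\ge1$. Choose $\tau$ so that $s_2>2$ throughout the descent. Afterwards $s_2$ falls by $h/4+O(1/T)$ per step. Let $k_1$ be the first time after the descent at which $s_2\le2$.

Before $k_1$, the reference output has increments $O(1/T)$. At $k_1$ it equals $-\frac14+O(1/T)$, and the state is within $O(1)$ of $v^*$. From then on it converges exponentially. The constants are independent of large $a$, since the recursion for $v-v^*$ does not involve $a$ while scenario 1 is active.

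For $n\ge0$, let $d(n)$ be the increment of the reference output at time $k_1+n$. Put $d(n)=0$ for $n<0$. Then
$$|d(n)|\le C_1\nu^n\ \ (n\ge0),\qquad \sum_nd(n)\ge\tfrac18,$$
with $C_1$ and $\nu<1$ independent of $\epsilon,T,\tau,a$. Sequences with these properties form a compact subset of $\ell^1(\mathbb Z)$. On this set, $\inf_{n\ne0}\|d-d(\cdot+n)\|_2$ is continuous and positive, so it is at least some $\sigma>0$.

The true increments $\dot y(k)=y(k+1)-y(k)$ satisfy $\dot y(k_1+n)=d(n)+O(\epsilon)$ for all $n$. For small $\epsilon$ and $n\ne0$,
$$\sum_rd(r)\big(\dot y(k_1+r)-\dot y(k_1+r+n)\big)=\tfrac12\|d-d(\cdot+n)\|_2^2+O(\epsilon)\ge\sigma^2/4 .$$
Summing by parts and dividing by $2\|d\|_1=O(1)$ shows that $y$ is an $(A_0,1)$-clock, with $A_0$ independent of $T$. ∎

*Closing the loop.* Recursion (1) is positively homogeneous in $(v,c,a)$, so stages can be rescaled. Let $T_0=1$. For $i=1,\dots,R$, Lemma 3 gives a stage $i$ with a $(\gamma'A_{i-1},T_{i-1})$-input and an $(A_i,T_i)$-clock as output, where $A_i=\gamma'LA_{i-1}$. Choose $R$ odd with $\gamma'A_R\ge1$, and obtain stage 0 from Lemma 4 with $T=T_R$.

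The stages now form a cycle of even length. Each has a $(\gamma'A,T)$-input, where the output of its predecessor is an $(A,T)$-clock.

*Periodic trajectories.* Truncate each $\ell$ to a large finite support, fix a small $\epsilon>0$, and repeat all inputs with a large common period $P$. For each stage, the $P$-step map sends the closed $\epsilon$-ball about $v^*$ into itself. Brouwer's theorem gives a $P$-periodic trajectory.

By (3), this trajectory is within $\epsilon$ of the original one on $[0,P]$. For large $P$ it is also within $2\epsilon$ of $v^*$ on $[-2P/3,0]$. Its output $\tilde y$ is thus within $O(\epsilon)$ of $y$ for $|k|\le2P/3$. The right side of (7) is at least $A/T$ for $n\ne0$, so we can make all errors small enough that
$$D(n):=\sum_r\ell(r)\big(\tilde y(r)-\tilde y(r+n)\big)\ge\frac{\gamma'}{\gamma}A\min\{1,|n|/T\},\qquad|n|\le P/2 .$$
Consequently, the periodic thresholds of the next stage satisfy
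$$c_j(t)-c_j(t+n)\le\gamma D(n)\qquad\text{for all }t,n\in\mathbb Z_P. \tag{8}$$

*The game.* Relabel scenarios so that even stages are constrained only in $\{1,\dots,K\}$ and odd stages only in $\{K+1,\dots,2K\}$. Create a player $(i,u)$ for each stage $i\in\mathbb Z_{R+1}$ and shift $u\in\mathbb Z_P$. Choose its cost coefficient to produce the parameter $a$ of stage $i$. If stage $i$ is constrained in scenario $j$, set
$$c_{(i,u)}(\mathbf x;\theta^j)=\max_{t\in\mathbb Z_P}\Big\{c_j(t)+\gamma\sum_r\ell(r)\big(x_{(i-1,\,u+r-t)}-\tilde y(r)\big)\Big\}.$$
Here $c_j$ belongs to stage $i$, while $\ell$ and $\tilde y$ belong to stage $i-1$. This function is convex, polyhedral and $\gamma$-Lipschitz.

Suppose that at iteration $k$ every player $(i,u)$ has the state of stage $i$ at time $k+u$. Stage $i-1$ is unconstrained in scenario $j$, so the copy of player $(i-1,u')$ there is $\tilde y(k+u')$. By (8), the threshold of player $(i,u)$ is
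$$\max_t\{c_j(t)-\gamma D(k+u-t)\}=c_j(k+u).$$
The same description therefore holds at iteration $k+1$, and SG-ADMM follows a periodic orbit.

The copies are not constant, since $D(1)>0$. A nonconstant periodic orbit contains no fixed point. By Lemma 2, the residual is positive at each of its finitely many states. ∎

### C. Proof of Proposition 1

Subtracting $\hat c=\max_jc_j^\circ$ from $c,v,w,x$ and adding $\beta\hat c$ to $a$ preserves (1). We may therefore assume $c_j^\circ=-g_j$, with $0=g_1\le g_2\le\dots\le g_S\le\infty$.

If $x^*>\eta$, then $\beta>0$ and the constant vector $x^*$ is fixed by every $\mathcal T_{c(k)}$. By (2),
$$2h\beta\sum_k\|w(k)-x^*\|^2\le\|v(0)-x^*\|^2,$$
and both claims follow. From now on $0\le x^*\le\eta$, which implies $M:=\beta\eta+a\ge0$.

**Step 1: near and far scenarios.** Fix $\omega\in\{2,3\}$, and let $\bar g_n$ be the mean of $g_1,\dots,g_n$. Let $K$ be the first index with $g_{K+1}\ge\bar g_K+\omega\eta$, where $g_{S+1}=\infty$. Call $j\le K$ *near* and $j>K$ *far*. Put $\kappa=K/S$, and write $[u]$ for the mean of $u$ over the near indices.

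For $n<K$ we have $\bar g_{n+1}-\bar g_n\le\omega\eta/(n+1)$. Hence
$$\Delta:=\bar g_K+2\eta\le\omega\eta H_K.$$
At every time, the depths $e_j=\eta-c_j(k)\in[g_j,g_j+2\eta]$ satisfy
$$[e]\le\Delta,\qquad e_j\le\Delta+\omega\eta\ \ (j\text{ near}),\qquad e_j\ge\Delta+(\omega-2)\eta\ \ (j\text{ far}). \tag{9}$$

**Step 2: it suffices to bound $x$.** Use (4) with $y(0)=x(0)$, and suppose $y_-\le y(k)\le y_+$ for all $k$. We always have $s_j(k)\ge-\beta^k\|s(0)\|_\infty$.

If $\epsilon:=y_--c_j^\circ-\eta>0$, then $s_j^+\le\max\{s_j-h\epsilon,\ \beta s_j\}$. In this case $s_j\le\|s(0)\|_\infty$ and $\limsup s_j\le0$. If $\epsilon\le0$, then $w_j\ge c_j^\circ-\eta\ge y_--2\eta$. Therefore
$$y_--2\eta\le w_j\le\max\{\eta,y_+\} \tag{10}$$
up to an error that is at most $\|s(0)\|_\infty$ and tends to zero. If the bounds on $y$ hold only eventually, the error still tends to zero.

The definition of $y$ gives $\sup|y|\le3\sup|x|$ and $\limsup|y|\le3\limsup|x|$. For $h=\frac12$ it gives $y=x$.

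**Step 3: the case $h=\frac12$.** Take $\omega=2$. Here
$$\bar s=x/2+a,\qquad q=(s+c-x)_+,\qquad s^+=(s+q)/2.$$

For the upper bound, put $\epsilon_k=2^{-k}\|s(0)\|_\infty$. Every $w_j$ is at most $\max\{\eta,x\}+\epsilon_k$. If $x>\eta$, then $\bar s\ge(x-\eta)/2$, so some $w_j$ is at most $x-(x-\eta)/2$. Thus
$$(x^+-\eta)_+\le\big(1-\tfrac1{2S}\big)(x-\eta)_++\epsilon_k .$$
It follows that $\limsup x\le\eta$, and that $x-\eta$ is bounded above independently of $\eta$.

For the lower bound, put $b=\eta-\Delta<0$ and
$$D=\frac b2+a-\frac1S\sum_{\rm near}s_j,\qquad f=\frac1S\sum_{\rm far}s_j,\qquad\zeta=2(f-D_+).$$
Then $x-b=2(f-D)\ge\zeta$. Since $[c]\ge b$ and $s_j^+\ge s_j+(c_j-x)/2$,
$$D^+\le(1-\kappa)D+\kappa f\le D_++\kappa\zeta/2.$$
For far $j$ we have $c_j\le b$, so $0\le q_j\le(s_j-\zeta)_+$. By convexity, $(s_j^+)^2\le s_j^2-s_j\zeta+\zeta^2/2$. The function $W=(D_+)^2/\kappa+\frac1S\sum_{\rm far}s_j^2$ therefore satisfies
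$$W^+\le W+(D_+-f)\zeta+\tfrac\kappa4\zeta^2+\tfrac{1-\kappa}2\zeta^2=W-\tfrac\kappa4\zeta^2 .$$
Hence $\zeta\to0$ and $\zeta^2\le4S\,W(0)$. Moreover, $W(0)$ is bounded independently of $\eta$, because $b<0$ and $\kappa\ge1/S$. Since $x\ge b+\zeta$, (10) gives both claims, using $\Delta+2\eta\le(2H_S+2)\eta$.

**Step 4: an energy inequality for general $h$.** Take $\omega=3$, and let $\lesssim$ hide absolute constants. Put
$$\Delta_1=\Delta+3\eta,\qquad\Gamma=\Delta_1^2/\eta,\qquad R=\Gamma/\sqrt\kappa .$$
Then $\Delta_1\le\Gamma\le R\le36\,\eta H_K^2\sqrt{S/K}\lesssim\eta\sqrt S$. By Step 2, it suffices to bound $|x|$ by a constant times $R$.

Let $u=\eta-v$ and $t=\eta-w=\min\{e,u\}$, so that $q=u-t$. Let $q^*$ be the projection of $u$ onto the nonnegative vectors that have mean $M$ and vanish on far indices. For some $\tau\in\mathbb R$, we have $q_j^*=(u_j-\tau)_+$ for all near $j$. Define
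$$d=u-q^*,\qquad V=\|d\|^2,\qquad\varphi=q^*-q,\qquad I=\langle t,\varphi\rangle,$$
$$r=\|w-x\|,\qquad E=hr^2+\beta\|t\|^2,\qquad f=\tfrac1S\textstyle\sum_{\rm far}q_j .$$
The pair $(v,w)=(\eta-q^*,\eta)$ is stationary for the last three equations of (1). Applying (2) and projecting again gives
$$V^+\le V-h(E-2I). \tag{11}$$

We have $\bar\varphi=h(x-x^+)+\beta(\eta-x^+)$, so $|\bar\varphi|\le hr+\beta\|t\|\le\sqrt E$. Also $\|t-\bar t\|\le\min\{r,\|t\|\}\le\sqrt E$.

If $q_j>0$, then $t_j=e_j\ge0$. Hence the far indices contribute at most $-(\Delta+\eta)f$ to $I$. For near $j$ we have $\varphi_j\le(t_j-\tau)_+$, with equality if $\tau\le0$. We also have $\varphi_j\ge0$ whenever $t_j<0$. Let $\pi S$ be the number of near indices with $t_j>0$. Then
$$I\le\pi\,\Delta_1(\Delta_1-\tau)_+-\eta f. \tag{12}$$

Suppose $\tau\le0$. On the near indices, $\varphi_j$ is then a nonnegative 1-Lipschitz function of $t_j$. Also $\kappa[\varphi]=\bar\varphi+f\le\sqrt E+f$. By (9) and the Cauchy–Schwarz inequality,
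$$\frac1S\sum_{\rm near}t_j\varphi_j\le\frac1S\sum_{\rm near}e_j\varphi_j\le\Delta\,\kappa[\varphi]+\Delta_1\|t-\bar t\| .$$
Together with $[\varphi]\ge[t]-\tau$, this yields
$$I\le2\Delta_1\sqrt E-\eta f,\qquad|\tau|\le\frac{\sqrt E+f}{\kappa}-[t]\qquad(\tau\le0). \tag{13}$$

**Step 5: steps at which the energy can increase.** Call a step *exceptional* if $I>E/4$. At every other step, $V^+\le V-hE/2$. At an exceptional step, (11)–(13) give
$$E\lesssim\Delta_1^2,\qquad f\lesssim\Gamma,\qquad\tau<\Delta_1,\qquad V^+-V\lesssim\Delta_1^2 .$$

We claim that also $\|t\|\lesssim R$. If $\beta\ge\frac12$, this follows from $\|t\|^2\le2E$. Otherwise $r^2\le2E$. Put $X=x-\eta$, so that $\|t+X\|=r$ and $|[t]+X|\le r/\sqrt\kappa$. Since $[t]\le\Delta$, we get $-X\lesssim R$.

If $X>0$, then $\pi\le r^2/X^2\le2E/X^2$. Combining (12) with $I>E/4$ shows that $E>0$ and $X^2<8\Delta_1(\Delta_1-\tau)$. Using (13) when $\tau\le0$, we obtain
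$$X^2\lesssim\Delta_1(\Gamma/\kappa+X)\le R^2+RX.$$
Thus $|X|\lesssim R$, which proves the claim.

It follows from (13) and $\tau<\Delta_1$ that $\sqrt\kappa\,|\tau|\lesssim R$. For near $j$, $d_j=\min\{u_j,\tau\}$, so $|d_j|\le|\tau|+|t_j|$. For far $j$, $d_j=t_j+q_j$. At every exceptional step, therefore,
$$\max\{V,V^+\}\lesssim R^2+\Gamma\max_{j\ \rm far}q_j , \tag{14}$$
where an empty maximum is zero. Since $q_j\le Sf$ for far $j$, the sequence $V$ is bounded.

**Step 6: the far scenarios.** Suppose $V\le\Lambda^2$ from some time on. Then $|[d]|\le B:=\Lambda/\sqrt\kappa$. For far $j$, put $z_j=u_j-[d]$. Because $[u]-[d]=M/\kappa$ is constant, (1) gives
$$z_j^+=z_j-h\,(t_j-[t]).$$
If $u_j\ge\Delta+\eta$, then $t_j-[t]\ge\eta$. Otherwise $t_j=u_j$, and $z_j^+\le\beta u_j+h\Delta+B$. In both cases,
$$z_j^+\le\max\{z_j-h\eta,\ \Delta+\eta+B\}.$$
Eventually $z_j\le\Delta+\eta+B$, and from then on
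$$q_j=(u_j-e_j)_+\le2\Lambda/\sqrt\kappa. \tag{15}$$

**Step 7: conclusion.** For every $j$ we have $|t_j|\le|d_j|+\Delta_1$. Hence
$$|x^+-\eta|\le\|t\|\le\sqrt V+\Delta_1. \tag{16}$$

If there are infinitely many exceptional steps, (14) and (15) show that $\Lambda^2=\limsup V$ satisfies $\Lambda^2\lesssim R^2+R\Lambda$. Thus $\Lambda\lesssim R$, and (16) gives $\limsup|x|\lesssim R$.

If there are finitely many, then $E\to0$. For $\beta>0$ this gives $x\to\eta$. For $\beta=0$ it gives $r\to0$ and $\bar q\to a>0$. At each late step some scenario is then active, so some $w_j\le\eta$, while $w_1\ge-\eta$. Hence $\limsup|x|\le\eta$. This proves the asymptotic bound.

For the uniform bound, we may assume $\eta\ge\eta_0:=|a|+|x(0)|+\|v(0)\|_\infty$, since replacing a smaller $\eta$ by $\eta_0$ only enlarges $C_0$. Then $\sqrt{V(0)}\le2\eta+M/\sqrt\kappa\lesssim R$. Take $\Lambda^2=\sup V$. We have $z_j(0)\le2\eta+B\le\Delta+\eta+B$, so (15) holds at all times. By (14), $\Lambda^2\lesssim R^2+R\Lambda$, and (16) gives $\sup|x|\lesssim R$. ∎

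### D. Proof of Theorem 3

Let $G$ be the gain from Proposition 1, noting that $\rho=m/S$ gives $h=\frac12$. In both cases $G\gamma<1$.

Put $\varepsilon(k)=\max_j\|\mathbf w^j(k)-\mathbf x^*\|_\infty$. For player $i$, take $c_j^\circ=c_i(\mathbf x^*_{-i};\theta^j)$. The point $x^*$ of Proposition 1 is then $x_i^*$, and the thresholds at time $k$ differ from $c^\circ$ by at most $\gamma\varepsilon(k)$.

Fix $n$ and apply the uniform bound to each player, with the perturbations set to zero after time $n$. This gives
$$\max_{k\le n}\varepsilon(k)\le G\gamma\max_{k\le n}\varepsilon(k)+C_0 ,$$
where $C_0$ is the largest of the players' constants. Thus $\varepsilon$ is bounded.

Let $\varepsilon_\infty=\limsup_k\varepsilon(k)$. For any $\eta>\gamma\varepsilon_\infty$, the asymptotic bound applied from a sufficiently late time gives $\varepsilon_\infty\le G\eta$. Hence $\varepsilon_\infty\le G\gamma\,\varepsilon_\infty$, and so $\varepsilon_\infty=0$. ∎
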